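# THE PRICE OF SCALE INVARIANCE IN HUBER'S MINIMAX VARIANCE PROBLEM UNDER ASYMMETRIC CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter is to be estimated when the scale is unknown and a smooth symmetric error distribution, whose score function has positive derivative, is subject to a fixed proportion $\varepsilon$ of possibly asymmetric contamination. We minimize the maximal asymptotic variance over all location- and scale-invariant estimators. If the contaminating mass on each side of the center is at most $\varepsilon/2+\delta$, the minimax value is $1/I+\max(\Lambda,0)\delta^2+o(\delta^2)$ as $\delta\to0$. Here $1/I$ is Huber's value for symmetric contamination and $\Lambda$ is explicit. The constant $\Lambda$ changes sign at a single proportion $\varepsilon_1$, about 0.0155 for the normal distribution. Below $\varepsilon_1$, Huber's value is attained exactly for small $\delta$. Above $\varepsilon_1$, no invariant estimator attains it for any $\delta>0$, and hence none does on the whole contamination neighborhood, although it is still attained for small $\delta$ if the scale is known. For the normal distribution and sufficiently small $\varepsilon$, it is attained on the whole neighborhood with scale unknown.

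*Key words and phrases:* Robust estimation, minimax variance, unknown scale, asymmetric contamination, L-estimators.

## 1. Introduction and summary

Under symmetric $\varepsilon$-contamination, the minimax asymptotic variance for location is $1/I$, where $I$ is the least Fisher information in the neighborhood (Huber (1964)). Ignorance of the scale costs nothing there, because scale-invariant L- and R-estimators attain this value (Jaeckel (1971)).

Collins (2000) compared the same estimators under asymmetric contamination of the normal distribution. In his tables all of them exceed $1/I$. The M-estimator with known scale does best, and for $\varepsilon$ from 0.10 to 0.30 the trimmed mean beats three scale-invariant M-estimators. Such comparisons cannot tell whether the loss belongs to these particular estimators or to scale invariance itself. This paper separates the two by optimizing over all invariant estimators.

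The closest earlier optimality results concern M-estimators. Li and Zamar (1991) extended Huber's symmetric theory to an estimated scale. Li and Zamar (1996) allowed asymmetric errors in estimating regression slopes, with the intercept as a nuisance parameter. Martin and Zamar (1993) minimized maximal bias under an efficiency constraint, and Fraiman *et al.* (2001) minimized functions of bias and variance over full neighborhoods. Salibian-Barrera and Zamar (2004) obtained uniform asymptotics when the scale is estimated.

Section 2 introduces the imbalance $\delta$ of the contamination, with $\delta=\varepsilon/2$ giving the whole neighborhood, and states the main result (Theorem 1). Section 3 gives the lower bound (Theorem 2), and Section 4 the matching estimators (Theorem 3). Section 5 treats the normal distribution, including the whole neighborhood for small $\varepsilon$ (Theorem 4). Section 6 lists conclusions and what is left open. For error distributions satisfying Assumption 1 below, the main findings are:

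(1) With scale unknown, Huber's value survives a small imbalance if an explicit integral $\kappa$ exceeds 1. It survives no imbalance if $\kappa<1$. In the normal case $\kappa=(1-\varepsilon)\int_{-c}^c x^4\phi(x)dx$, where $c$ is Huber's clipping constant.

(2) When $\kappa<1$, the excess variance is of exact order $\delta^2$ as $\delta\to0$, and its coefficient is found. This excess is due entirely to the unknown scale.

*Remark 1.* As in Collins (2000), $\varepsilon$ is known and stays fixed as $n\to\infty$. Variance is measured about the estimator's own center, so bias is not part of the criterion.

*Remark 2.* At the least informative distribution the location and scale scores are orthogonal, so the first-order criterion of Stein (1956) shows no cost for an unknown scale. The condition on $\kappa$ is a second-order one.

## 2. The model and the minimax variance

The observations are a sample of size $n$ from $F((x-\theta)/\sigma)$, where $\theta$ and $\sigma$ are unknown, $F=(1-\varepsilon)F_0+\varepsilon G$ and $0<\varepsilon<1$.

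ASSUMPTION 1. $F_0$ has a positive, even, three times continuously differentiable density $f_0$, and $\xi=-f_0'/f_0$ satisfies $\xi'>0$ everywhere.

For $0\le\delta\le\varepsilon/2$, let $\mathcal P_{\varepsilon,\delta}$ consist of those $F$ for which $\varepsilon G$ gives mass at most $\varepsilon/2+\delta$ to each of $(-\infty,0)$ and $(0,\infty)$. The shape of $G$ is otherwise arbitrary. Call $z$ an *imbalance* of $F$ if
$$F(0-)\le \tfrac12-z\le F(0).$$
Then $F\in\mathcal P_{\varepsilon,\delta}$ exactly when $F$ has an imbalance with $|z|\le\delta$.

An estimator $T=(T_n)$ is *invariant* if $T_n(a+bx_1,\dots,a+bx_n)=a+bT_n(x_1,\dots,x_n)$ for all real $a$ and all $b>0$. To avoid regularity assumptions on $T$, we define its maximal asymptotic variance by the customary truncation (see Rieder (1994)), leaving the center free:
$$R(T,\delta)=\sup_{A>0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal P_{\varepsilon,\delta}}\ \inf_\mu E_F\min\{n(T_n-\mu)^2,A\}. \tag{2.1}$$
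If $n^{1/2}(T_n-T(F))$ is asymptotically $N(0,V(T,F))$, uniformly in $F$ in the bounded Lipschitz metric, then (2.1) is the usual $\sup_F V(T,F)$. The minimax variance is
$$v(\varepsilon,\delta)=\inf\{R(T,\delta):T\text{ invariant}\}.$$

Huber's least informative distribution $F^*$ is obtained as follows. Determine $c>0$ and $k=\xi(c)$ by
$$2F_0(c)-1+2f_0(c)/k=1/(1-\varepsilon). \tag{2.2}$$
The density $f^*$ equals $(1-\varepsilon)f_0$ on $[-c,c]$. Outside this interval it equals $f^*(c)e^{-k(|x|-c)}$, which is strictly larger than $(1-\varepsilon)f_0$. Its score $\psi$ is $\xi$ clipped at $\pm k$. Put
$$\alpha=F^*(-c)=f^*(c)/k=(1-\varepsilon)F_0(-c)+\varepsilon/2,\qquad I=\int\psi^2f^*=\int_{-c}^c\xi'f^*.$$
With $\zeta(x)=x\xi(x)-1$, define
$$\kappa=\int_{-c}^cx^2\xi^2f^*,\qquad D=\int_{-c}^c\zeta^2f^*+2\alpha c^2k^2,\qquad \Lambda=\frac{2k^2(1-\kappa)}{\alpha DI^2}. \tag{2.3}$$
Since $\zeta f^*=-(xf^*)'$ on $[-c,c]$, we have $\int_{-c}^c\zeta f^*=-2\alpha ck$. It follows that
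$$D=\kappa-1+2\alpha(1+ck)^2,\qquad I^2\Lambda=2k\rho(1+ck)-\frac{2k^2}{\alpha},\quad\text{where }\rho=\frac{2k(1+ck)}{D}>0. \tag{2.4}$$

As $\varepsilon$ increases from 0 to 1, $c$ decreases from $\infty$ to 0. So $\kappa$ decreases continuously and strictly from $\int x^2\xi^2f_0$ to 0. The initial value exceeds $(\int x\xi f_0)^2=1$. Hence there is a unique $\varepsilon_1$ at which $\kappa=1$.

THEOREM 1. *Let $F_0$ satisfy Assumption 1 and fix $0<\varepsilon<1$.*

(i) *We have $v(\varepsilon,0)=1/I$ and, as $\delta\to0$,*
$$v(\varepsilon,\delta)=\frac1I+\max(\Lambda,0)\,\delta^2+o(\delta^2).$$

(ii) *If $\varepsilon<\varepsilon_1$, then $v(\varepsilon,\delta)=1/I$ for all sufficiently small $\delta$, and the infimum is attained.*

(iii) *If $\varepsilon>\varepsilon_1$, then $v(\varepsilon,\delta)>1/I$ for every $\delta\in(0,\varepsilon/2]$.*

(iv) *If the scale is known, so that only location invariance is required, the minimax value is $1/I$ for all sufficiently small $\delta$, whatever the value of $\varepsilon$.*

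Theorem 1 is deduced from Theorems 2 and 3 at the end of Section 4.

## 3. A lower bound for all invariant estimators

THEOREM 2. *Under Assumption 1, every location-invariant estimator has $R(T,\delta)\ge1/I$. Moreover,*
$$\liminf_{\delta\downarrow0}\ \delta^{-2}\,[v(\varepsilon,\delta)-1/I]\ge\Lambda.$$

The proof, which is in the Appendix, has three steps.

First, a bound on the variance limits the speed at which the center of an estimator can move along a path of distributions. This is Le Cam's contiguity argument, applied repeatedly along the path. Beran (1977) earlier studied location functionals through their derivatives in the Hellinger metric.

Second, a path that translates $F^*$ while moving mass between its tails shows that a nearly minimax estimator must respond to imbalance. Its centers at imbalances $z$ and $-z$ differ by at least about $4kz/I$.

Third, dilate the distribution at rate $r$ about the distant point $-1/r$. This is nearly a translation at unit speed, but it moves an invariant estimator with bias $\mu$ at speed $1+r\mu$. When $\kappa<1$, the tails can be shaped so that the added speed outweighs the added Fisher information.

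## 4. Estimators that match the bound

Let $H=(1-\varepsilon)F_0+\varepsilon/2$, which agrees with $F^*$ on $[-c,c]$. Let $Q_0=H^{-1}$ on $(\varepsilon/2,1-\varepsilon/2)$, and put $W=[\alpha,1-\alpha]$. For a continuous weight $w$ on $W$ write
$$\ell_w(F)=\int_Ww(t)F^{-1}(t)dt.$$
The weight $m=\xi'(Q_0)/I$ is positive with integral 1, and $\ell_m$ is Jaeckel's L-estimator. We correct it by means of three contrasts $\ell_j=\ell_{w_j}$, which measure scale, skewness and symmetric shape.

Let $w_1=Q_0/\int_WQ_0^2$. Let $w_2$ be $Q_0'$ minus its average over $W$, rescaled so that $\int_Ww_2Q_0'=1$. Given an even $C^1$ function $\gamma$ on $[-c,c]$ with $\gamma(\pm c)=0$, let
$$w_3(H(x))=\frac1I\Big[\gamma'(x)-\frac{\xi(x)\xi'(x)}{f^*(x)}\Big].$$
The weights $w_1$ and $w_3$ are odd about $1/2$, and $w_2$ is even. All three integrate to 0, and $\ell_1\ge0$. Put
$$\eta=\gamma-\xi'/f^*,\qquad \mathcal E(\eta)=\int_{-c}^c\eta^2f^*-\Big(2k+\int_{-c}^c\eta f^*\Big)^2.$$
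It is shown in the Appendix that $\ell_3(F^*)=0$ exactly when
$$\int_{-c}^c\eta\zeta f^*=2k. \tag{4.1}$$

Fix an odd $C^1$ function $\omega$ with $\omega(y)=y$ on $[-1,1]$, $0\le\omega'\le1$, and $\omega'=0$ outside $[-2,2]$. For $\beta>0$ let $\omega_\beta(y)=\beta\omega(y/\beta)$, and define
$$T=\ell_m+\ell_1\,\omega_\beta(\ell_2/\ell_1)\,\omega_\beta(\ell_3/\ell_1), \tag{4.2}$$
the correction being 0 when $\ell_1=0$. This functional is invariant and vanishes at every $F$ in the neighborhood that is symmetric about 0. For known scale $\sigma=1$ we use instead
$$T=\ell_m+\omega_\beta(\ell_2)\,\omega_\beta(\ell_3-\ell_3(F^*)). \tag{4.3}$$
The estimator is $T(F_n)$, where $F_n$ is the empirical distribution.

THEOREM 3. *Under Assumption 1, let $T$ be given either by* (4.2) *with $\gamma$ satisfying* (4.1)*, or by* (4.3)*. There are $\beta,\delta_0,C>0$ such that $T(F_n)$ is uniformly asymptotically normal on $\mathcal P_{\varepsilon,\delta_0}$, and*
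$$V(T,F)\le\frac1I+\frac{\mathcal E(\eta)}{I^2}z^2+C|z|^3 \tag{4.4}$$
*whenever $F$ has an imbalance $z$ with $|z|\le\delta_0$. By choice of $\gamma$, $\mathcal E(\eta)$ can be made arbitrarily close to $I^2\Lambda$ in the first case, and to $-4k^2$ in the second.*

The proof is in the Appendix.

Part (i) of Theorem 1 follows by combining Theorems 2 and 3. For (ii) and (iv), choose $\gamma$ with $\mathcal E(\eta)<0$; the right side of (4.4) is then at most $1/I$ for small $|z|$. Part (iii) follows from Theorem 2, because $v(\varepsilon,\delta)$ is nondecreasing in $\delta$.

## 5. The contaminated normal distribution

For $F_0=\Phi$ we have $k=c$, $I=1-2\alpha$ and
$$\kappa=3-2\alpha(c^4+3c^2+3).$$
The threshold therefore solves $\alpha(c^4+3c^2+3)=1$. Numerically, $c\approx1.803$ and $\varepsilon_1\approx0.0155$.

Here $\ell_m$ is the $\alpha$-trimmed mean. By Lemma 2 of the Appendix, its variance at a given small imbalance $z$ is largest when the contamination lies far out in the two tails. Formula (A.6) with $w_3=0$, that is, with $\eta\equiv-1/f^*(c)$, shows that this variance is $1/I+\Lambda_Lz^2+O(|z|^3)$. Writing $\Lambda=(2c/I)^2\lambda$ and $\Lambda_L=(2c/I)^2\lambda_L$, we obtain
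$$\lambda=\frac{1-\kappa}{2\alpha D},\qquad \lambda_L=\frac{I}{(2\alpha c^2)^2}-\Big(1-\frac{I}{2\alpha c^2}\Big)^2.$$

Table 1. Excess variance over $1/I$ as $\delta\to0$, in units of $(2c\delta/I)^2$.

| $\varepsilon$ | $c$ | $\kappa$ | minimax, $\max(\lambda,0)$ | trimmed mean, $\lambda_L$ |
|---|---|---|---|---|
| 0.01 | 1.945 | 1.24 | 0 | 8.17 |
| 0.02 | 1.717 | 0.86 | 0.91 | 5.82 |
| 0.05 | 1.398 | 0.41 | 2.41 | 4.01 |
| 0.10 | 1.140 | 0.18 | 2.74 | 3.35 |
| 0.20 | 0.862 | 0.05 | 3.12 | 3.31 |
| 0.30 | 0.685 | 0.01 | 3.76 | 3.84 |

Theorem 1(iii) already applies to the whole neighborhood. The next result shows that the opposite behavior also occurs there.

THEOREM 4. *Let $F_0=\Phi$. There is an $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, some invariant estimator has $R(T,\varepsilon/2)=1/I$.*

The estimator is constructed in the Appendix. It is a one-step Huber estimator (compare Bickel (1975)). Its starting values ignore the tails, an idea taken from Collins (1976). The starting scale is chosen to decrease when distant mass is added, and this produces a favorable covariance.

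## 6. Conclusions

1. Under Assumption 1 and for $\varepsilon>\varepsilon_1$, no invariant estimator retains Huber's minimax variance under unbalanced contamination. For the normal distribution this covers every $\varepsilon$ from 0.02 upward in Table 2 of Collins (2000).

2. For small imbalance, the price of not knowing the scale is $\Lambda\delta^2+o(\delta^2)$ above the threshold and exactly zero below it.

3. In the normal case with $\varepsilon=0.10$, 0.20 and 0.30, the leading excess variance of the trimmed mean is only about 22%, 6% and 2% above the least possible. So, for small imbalance, its good showing in Collins's comparison persists against all invariant competitors. At $\varepsilon=0.01$ its entire excess is avoidable for small imbalance.

4. On the whole normal neighborhood, Huber's value is attained for $\varepsilon\le\varepsilon_0$ and is not attained for $\varepsilon>\varepsilon_1$. We have not computed $\varepsilon_0$ or decided whether it can be taken equal to $\varepsilon_1$. The exact value of $v(\varepsilon,\varepsilon/2)$ above the threshold also remains open.

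## Appendix

LEMMA 1. *Let $T$ be invariant with $R=R(T,\delta)<\infty$. There are numbers $\mu_n(F)$, $F\in\mathcal P_{\varepsilon,\delta}$, with the following property.*

*For $0\le t\le1$ let $P_t$ be the law of $\theta_t+\sigma_tX$, where $X\sim F^{(t)}\in\mathcal P_{\varepsilon,\delta}$ and $\sigma_t>0$ is continuous. Suppose that $P_t$ has a positive density whose square root is continuously differentiable in $L^2$ as a function of $t$, with Fisher information $\iota_t^2$. Then $\tau_n(t)=\theta_t+\sigma_t\mu_n(F^{(t)})$ satisfies*
$$\limsup_n|\tau_n(1)-\tau_n(0)|\le R^{1/2}\int_0^1\sigma_t\iota_t\,dt.$$
*If $\sigma_t\equiv1$, location invariance suffices.*

PROOF. A diagonal argument in (2.1) gives $A_n\to\infty$ and centers $\nu_n(F)$ with
$$\sup_FE_F\min\{n(T_n-\nu_n(F))^2,A_n\}\le R+o(1).$$
Let $Y_n'$ be $n^{1/2}(T_n-\nu_n(F))$ clipped at $\pm A_n^{1/2}$, and put $\mu_n(F)=\nu_n(F)+n^{-1/2}E_FY_n'$. Then $n^{1/2}(T_n-\mu_n(F))=Y_n'-E_FY_n'$ with probability tending to 1, uniformly in $F$. The right side has mean 0 and variance at most $R+o(1)$, so it is uniformly integrable. By invariance, if $t_n\to t$, then $n^{1/2}(T_n-\tau_n(t_n))$ is tight under $P_{t_n}^n$, and each of its limit laws has mean 0 and variance at most $\sigma_t^2R$.

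Fix $b>0$ and divide $[0,1]$ into $\lceil n^{1/2}/b\rceil$ equal intervals. Choose one of them, $[t_n,t_n']$, for each $n$, and pass to a subsequence along which $t_n\to t$. By uniform local asymptotic normality (Bickel *et al.* (1993), Section 2.1), the likelihood ratio $Z_n$ of $P_{t_n'}^n$ to $P_{t_n}^n$ converges in law under the latter. Its limit $Z$ is lognormal, with mean 1 and variance $e^{b^2\iota_t^2}-1$.

Let $Y_n=n^{1/2}(T_n-\tau_n(t_n))$ and $\Delta_n=n^{1/2}(\tau_n(t_n')-\tau_n(t_n))$. Along a further subsequence, $(Y_n,Z_n)\to(Y,Z)$ in law. By Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), $Y_n$ has under $P_{t_n'}^n$ the limit law $B\mapsto E[1_B(Y)Z]$, whose mean is $E(YZ)$. Under the same measures $Y_n-\Delta_n$ is tight, with limit laws of mean 0. Hence $\Delta_n\to E(YZ)=\operatorname{Cov}(Y,Z)$, and
$$\lim|\Delta_n|\le\sigma_t\,[R(e^{b^2\iota_t^2}-1)]^{1/2}.$$
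The intervals were arbitrary and the bound is continuous in $t$, so it holds over all the intervals with a uniform error $o(1)$. Summing gives
$$\limsup_n|\tau_n(1)-\tau_n(0)|\le b^{-1}\int_0^1\sigma_t[R(e^{b^2\iota_t^2}-1)]^{1/2}dt.$$
Now let $b\to0$. □

PROOF OF THEOREM 2. We may suppose $R=R(T,\delta)<\infty$. Lemma 1 with $\theta_t=t$, $\sigma_t=1$ and $F^{(t)}=F^*$ gives $RI\ge1$.

For the second assertion, let $h$ be smooth and odd, with compact support in $\{|x|>c\}$ and $\int_c^\infty hf^*=1$. For small $|z|$ the density $f_z^*=f^*(1+zh)$ is at least $(1-\varepsilon)f_0$. So its distribution $F_z^*$ lies in $\mathcal P_{\varepsilon,|z|}$. Its score is $\psi_z=\psi-zh'/(1+zh)$. Integration by parts gives
$$\int_c^\infty h'f^*=k,\qquad\int_c^\infty xh'f^*=k\int_c^\infty xhf^*-1.$$
From these identities and parity,
$$\begin{aligned}
\int\psi_z^2f_z^*&=I+2z^2\int_c^\infty h'^2f^*+O(|z|^3),\\
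\int\psi_z(x\psi_z-1)f_z^*&=z\int x(\psi^2h-2\psi h')f^*+O(z^2)=2kz\Big(1-\int_c^\infty xh'f^*\Big)+O(z^2),\\
\int(x\psi_z-1)^2f_z^*&=\kappa-1+2k^2\int_c^\infty x^2f^*+O(|z|).
\end{aligned}$$
Take $z=\delta>0$ and $r=\rho z$. Then
$$J:=\int[\psi_z+r(x\psi_z-1)]^2f_z^*=I+(4k\rho-N(h))z^2+O(z^3), \tag{A.1}$$
where
$$N(h)=(1-\kappa)\rho^2-2\int_c^\infty(h'-\rho kx)^2f^*.$$

We apply Lemma 1 to three paths. The first has $F^{(t)}=F_z^*$, $\sigma_t=e^{rt}$ and $\theta_t=(e^{rt}-1)/r$, so that $\iota_t^2=J$. The second is the same with $(-z,-r)$ in place of $(z,r)$; by reflection it also has $\iota_t^2=J$. After division by $\int_0^1\sigma_tdt$, they give
$$\limsup_n\,[1\pm r\mu_n(F^*_{\pm z})]\le(RJ)^{1/2}. \tag{A.2}$$

The third path has $\theta_t=t$, $\sigma_t=1$ and $F^{(t)}=F_y^*$ with $y=z(1-2t)$. In the variable $x-t$ its score is $\psi_y-2zh/(1+yh)$. Since $\int\psi hf^*=2k$, we have $\iota_t^2=I-8kz+O(z^2)$. Thus
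$$\limsup_n\,[1+\mu_n(F_{-z}^*)-\mu_n(F_z^*)]\le(RI)^{1/2}\,[1-4kz/I+O(z^2)]. \tag{A.3}$$

Add the two inequalities (A.2) to $r$ times (A.3). The centers cancel, and (A.1) yields
$$2+r\le(RI)^{1/2}\,[2+r-N(h)z^2/I+O(z^3)].$$
The remainder does not depend on $T$. Therefore
$$v(\varepsilon,\delta)\ge1/I+N(h)\delta^2/I^2-O(\delta^3).$$

It remains to choose $h$. Let $g(x)=\rho kx+k/\alpha-\rho(1+ck)$. Since $\int_c^\infty xf^*=\alpha(c+1/k)$, we have $\int_c^\infty gf^*=k$. Approximate $g$ in $L^2(f^*)$ on $(c,\infty)$ by smooth compactly supported functions, integrate these from $c$, and cut off the integrals far out. This gives $h_j\in C_c^\infty(c,\infty)$ with $h_j'\to g$ in $L^2(f^*)$ and $\int h_jf^*=k^{-1}\int h_j'f^*\to1$. After normalization and odd extension, (2.4) gives
$$N(h_j)\to(1-\kappa)\rho^2-2\alpha\Big[\frac k\alpha-\rho(1+ck)\Big]^2=-D\rho^2+4k\rho(1+ck)-\frac{2k^2}\alpha=I^2\Lambda.\qquad\square$$

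The next lemma compares $F$ with a distribution whose contamination is placed at $\pm\infty$. Collins (1986) established the extremal role of contamination at infinity for trimmed means.

LEMMA 2. *Let $F=(1-\varepsilon)F_0+\varepsilon G$ have imbalance $z$, and let $Q=F^{-1}$. On the interval where $\varepsilon/2<t+z<1-\varepsilon/2$, $Q$ is locally Lipschitz and $0\le Q'(t)\le Q_0'(t+z)$ almost everywhere.*

PROOF. We have $F(x)\ge H(x)-z$ for $x\ge0$ and $F(x)\le H(x)-z$ for $x<0$. Also $Q(\frac12-z)=0$. Hence $|Q(t)|\le|Q_0(t+z)|$. If $Q(s)<Q(t)$, then
$$t-s\ge F(Q(t)-)-F(Q(s))\ge H(Q(t))-H(Q(s)).$$
So $Q$ is locally Lipschitz with $Q'\le1/H'(Q)$. Since $H'$ decreases in $|x|$, this is at most $1/H'(Q_0(t+z))=Q_0'(t+z)$. □

PROOF OF THEOREM 3. We treat (4.2) first. Assume $|z|\le(\alpha-\varepsilon/2)/2$ and $\beta\le1$. Constants below do not depend on $F$, $z$ or $\beta$. For functions on $W$ put
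$$\langle p,q\rangle=\int_W\int_W(s\wedge t-st)p(s)q(t)\,ds\,dt,\qquad\|p\|^2=\langle p,p\rangle.$$
This is the covariance, under the uniform law on $(0,1)$, of primitives of $p$ and $q$ continued as constants on either side of $W$.

*Asymptotic normality.* Extend a weight $w$ by 0 and let $B(t)=\int_0^tw$. Then
$$\ell_w(F_n)-\ell_w(F)=-\int[B(F_n(x))-B(F(x))]dx=-\int w(F)(F_n-F)\,dx+o_p(n^{-1/2}).$$
The remainder is uniform in $F$ for three reasons. First, $\sup|F_n-F|=O_p(n^{-1/2})$ uniformly. Second, $w$ is bounded, and is uniformly continuous apart from two jumps. Third, by Lemma 2 the image of Lebesgue measure under $F$ has the uniformly bounded density $Q'$ near $W$. The linear term is an average of uniformly bounded independent variables with variance $\|wQ'\|^2$.

The correction in (4.2) is Lipschitz in $(\ell_1,\ell_2,\ell_3)$ and is $C^1$ where $\ell_1>0$. With $y_j=\ell_j/\ell_1$, its gradient $a=(a_1,a_2,a_3)$ is
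$$a_2=\omega_\beta'(y_2)\omega_\beta(y_3),\quad a_3=\omega_\beta(y_2)\omega_\beta'(y_3),\quad a_1=\omega_\beta(y_2)\omega_\beta(y_3)-y_2a_2-y_3a_3.$$
In particular $|a|\le C\beta$. Set $a=0$ if $\ell_1=0$, and let
$$V(T,F)=\|m_aQ'\|^2,\qquad m_a=m+\textstyle\sum_ja_jw_j.$$

To prove uniform asymptotic normality with this variance, it suffices to consider sequences of distributions along which the $\ell_j$ and the covariances converge. If $\ell_1$ has a positive limit, the delta method applies. Suppose that $\ell_1\to0$. Integration by parts gives
$$\ell_j(F)=\int_W\Big(\int_t^{1-\alpha}w_j\Big)Q'(t)dt, \tag{A.4}$$
and for $j=1$ the inner integral is positive in the interior of $W$. Since $Q'$ is bounded, $\int_WQ'\to0$, so all the covariances tend to 0. Then $V(T,F)\to0$, and the Lipschitz property gives $n^{1/2}(T(F_n)-T(F))\to0$ in probability.

*Reduction to contamination in the tails.* Define
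$$M=\int_W[Q_0'(t+z)-Q'(t)]dt\ge0,\qquad U(a,z)=\|m_aQ_0'(\cdot+z)\|^2.$$
For small $\beta$ we have $m_a\ge\frac12\min m>0$. The kernel $s\wedge t-st$ is at least $\alpha^2$ on $W\times W$. Lemma 2 and the identity $\|p\|^2-\|q\|^2=\langle p-q,p+q\rangle$ therefore give a constant $c_0>0$ with
$$V(T,F)\le U(a,z)-c_0M. \tag{A.5}$$

*Expansion of $U$.* A primitive of $p_0=mQ_0'$ is $\psi(F^{*-1}(t))/I$, and $\int_x^\infty\psi f^*=f^*(x)$. Hence
$$\langle p_0,q\rangle=I^{-1}\int_Wq/Q_0'.$$
It follows that $U(0,0)=1/I$. Also $\partial U/\partial a_j=2I^{-1}\int w_j=0$ at the origin, and $\partial U/\partial z=0$ there by parity.

Let $a^\circ=(0,0,z)$. Then $m_{a^\circ}Q_0'(\cdot+z)=p_0+zp_1+z^2p_2+O(|z|^3)$, where
$$p_1=mQ_0''+w_3Q_0',\qquad p_2=\tfrac12mQ_0'''+w_3Q_0''.$$
Substitute $t=H(x)$, write $f=f^*$, and take $x$-integrals over $[-c,c]$. We have
$$Q_0'=1/f,\qquad Q_0''=\xi/f^2,\qquad Q_0'''=(\xi'+2\xi^2)/f^3.$$
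Thus $p_1dt=\gamma'dx/I$, and
$$I^2\|p_1\|^2=\int\gamma^2f-\Big(\int\gamma f\Big)^2,$$
$$2I^2\langle p_0,p_2\rangle=\int\Big(\frac{\xi'^2}f+2\gamma'\xi\Big)=\int\Big(\frac{\xi'^2}f-2\gamma\xi'\Big).$$
Since $\int\gamma f=2k+\int\eta f$, these two quantities add up to $\mathcal E(\eta)$. So
$$U(a^\circ,z)=1/I+\mathcal E(\eta)z^2/I^2+O(|z|^3). \tag{A.6}$$

*Comparison of $a$ with $a^\circ$.* Integration by parts gives
$$I\ell_3(F^*)=\int x(\gamma'f-\xi\xi')=\int\gamma\zeta f-\int x\xi\xi'=\int\eta\zeta f-2k,$$
which is 0 by (4.1). By (A.4), $\ell_j(F)=\int_Ww_jQ_0(\cdot+z)+O(M)$. Parity and the normalizations of the weights now give
$$\ell_1=1+O(z^2+M),\qquad\ell_2=z+O(z^2+M),\qquad\ell_3=O(z^2+M).$$

Consequently there is a $C_1\ge1$ such that $|z|,M\le\beta/C_1$ imply $\ell_1\ge\frac12$ and $|y_2|,|y_3|\le\beta$. In that case $a=(-y_2y_3,y_3,y_2)=a^\circ+O(z^2+M)$. If instead $M>\beta/C_1\ge|z|$, then $|a-a^\circ|\le C\beta$. So whenever $|z|\le\beta/C_1$,
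$$|a-a^\circ|\le C[z^2+\min(M,\beta)].$$
Because $U$ is $C^2$ with zero gradient at the origin,
$$U(a,z)-U(a^\circ,z)\le C(|z|+|a-a^\circ|)\,|a-a^\circ|\le C_2|z|^3+C_2\beta M.$$
Choose $\beta$ so small that $C_2\beta\le c_0$. Then (A.5) and (A.6) give (4.4).

For (4.3), use the same argument with $y_2=\ell_2$, $y_3=\ell_3-\ell_3(F^*)$ and $a_1=0$. Condition (4.1) is then not needed.

*Choice of $\gamma$.* The admissible functions $\eta$ are dense among the even functions in $L^2[-c,c]$. Those satisfying (4.1) are dense in the hyperplane that (4.1) defines, and $\mathcal E$ is continuous. For (4.3), approximate $\eta=0$, at which $\mathcal E=-4k^2$.

For (4.2), approximate $\eta^*=\rho\zeta+b$ with $b=k/\alpha-\rho ck$. From (2.3) and (2.4),
$$\int\eta^*\zeta f=\rho D-2ck^2=2k,\qquad 2k+\int\eta^*f=b.$$
Hence $\int\eta^{*2}f=2k\rho+b(b-2k)$, and $\mathcal E(\eta^*)=2k(\rho-b)=I^2\Lambda$. □

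PROOF OF THEOREM 4. *Starting values.* Choose smooth functions $\chi_1$ (odd) and $\chi_2$ (even), supported in a fixed interval $[-K,K]$, such that
$$\int\chi_1'\phi=\int x\chi_2'\phi=1,\qquad\Delta:=(1+\bar\chi)^2-\int\chi_2^2\phi>0,\quad\text{where }\bar\chi=\int\chi_2\phi.$$
Normalized smooth truncations of $x$ and $x^2/2$ will do, since $x^2/2$ itself gives $\Delta=3/2$. Consider the equations
$$\int\chi_1\Big(\frac{x-\theta}\sigma\Big)dF=0,\qquad\int\chi_2\Big(\frac{x-\theta}\sigma\Big)dF=(1-\varepsilon)\bar\chi. \tag{A.7}$$
For $\varepsilon=0$ and $F=\Phi$ they have the root $(0,1)$, and the Jacobian there is minus the identity. The left sides and their derivatives are Lipschitz in $F$ for the Kolmogorov distance. By the implicit function theorem, if $\varepsilon$ is small and $F$ is close to $\Phi$, there is a unique root in a fixed neighborhood of $(0,1)$, and it is close to $(0,1)$.

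To select this root invariantly, let $S$ be the interquartile range normalized at $\Phi$. Require $|\theta-\operatorname{med}F|$ and $|\sigma-S|$ to be less than a small fixed multiple of $S$. If there is no unique such root, the final estimate is the median. For small $\varepsilon$, this exception has probability tending to 0 uniformly over the neighborhood.

Let $F=(1-\varepsilon)\Phi+\varepsilon G$, let $(\theta,\sigma)$ be its root, and put $e_0=\varepsilon G[-K,K]$. At $(0,1)$, the equations (A.7) hold up to $O(e_0)$, and the Jacobian is $-(1-\varepsilon)$ times the identity up to $O(e_0)$. Hence $\theta$ and $\sigma-1$ are $O(e_0)$. The sample root has a linear expansion with remainder $O_p(1/n)$, uniformly in $F$. Its centered influence functions satisfy, uniformly in $x$,
$$\mathrm{IC}_1=\frac{\chi_1}{1-\varepsilon}+O(e_0),\qquad\mathrm{IC}_2=\frac{\chi_2}{1-\varepsilon}-\bar\chi+O(e_0).$$

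*The one-step functional.* For $u>0$ let $g(x)$ be $x-\theta$ clipped at $\pm u\sigma$, and define
$$T^{(u)}(F)=\theta+I^{-1}\int g\,dF.$$
Let $J=[\theta-u\sigma,\theta+u\sigma]$, and let $J_-$ and $J_+$ be the half-lines to its left and right. Put
$$A_1=F(J)-I,\qquad A_2=u[F(J_+)-F(J_-)],$$
$$\mathrm{IC}^{(u)}=I^{-1}\Big(g-\int g\,dF-A_1\mathrm{IC}_1+A_2\mathrm{IC}_2\Big).$$
This is the influence function of $T^{(u)}$ unless $F$ has an atom at an endpoint of $J$.

We bound its variance first for $u=c$. Let $e=\varepsilon G(J)$ and $d=\varepsilon[G(J_+)-G(J_-)]$, so that $e,|d|\le\varepsilon$. Order symbols now refer to $\varepsilon\to0$, uniformly in $G$. By (2.2), $c\to\infty$ and $\varepsilon\le2\phi(c)/c$. So $c^j\varepsilon\to0$ and $c^j\phi(c-1)\to0$ for every $j$. For small $\varepsilon$ we have $J\supset[-K,K]$ and hence $e_0\le e$. The endpoints of $J$ are therefore within $O(ce)$ of $\pm c$. Since $I=(1-\varepsilon)(2\Phi(c)-1)$, we find
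$$A_1=e+o(e),\qquad A_2=cd+o(e),\qquad\int g\,dF=cd+O(ce),$$
$$\int g\,\mathrm{IC}_1\,dF=1+o(1),\qquad\int g\,\mathrm{IC}_2\,dF=-cd\bar\chi+O(ce).$$

The derivatives of $\int g^2\phi$ with respect to $\theta$ and $\sigma$ are $-2\int_J(x-\theta)\phi$ and $2c^2\sigma(1-\int_J\phi)$. Both are $o(1)$ on the segment from $(0,1)$ to $(\theta,\sigma)$. Also $I=(1-\varepsilon)\int\psi^2\phi+\varepsilon c^2$. Hence
$$\int g^2dF\le(1-\varepsilon)\int g^2\phi+\varepsilon c^2\sigma^2=I+o(e).$$
Finally,
$$\int(A_2\mathrm{IC}_2-A_1\mathrm{IC}_1)^2dF=c^2d^2\Big(\int\chi_2^2\phi-\bar\chi^2\Big)+o(e+c^2d^2).$$
Collecting terms gives, for all sufficiently small $\varepsilon$ and all $G$,
$$I^2\int(\mathrm{IC}^{(c)})^2dF\le I-2e-\Delta c^2d^2+o(e+c^2d^2)\le I.$$

Fix such an $\varepsilon$. For $u$ near $c$, define $e$ and $d$ by the corresponding interval $J$. Every estimate above then holds with an additional error $O(|u-c|)$, because the normal integrals are Lipschitz in $u$. Thus, uniformly in $F$,
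$$\int(\mathrm{IC}^{(u)})^2dF\le1/I+O(|u-c|). \tag{A.8}$$

*The estimator.* To allow for atoms, let $T_n$ be the average of $T^{(u)}(F_n)$ over $u\in[c,c+n^{-1/4}]$. It is invariant. The average of $\int g\,dF$ has a gradient in $(\theta,\sigma)$ with Lipschitz constant $O(n^{1/4})$. Linearizing it therefore leaves an error $O_p(n^{-3/4})$.

Replacing the sample root by $(\theta,\sigma)$ changes $g$ by a function of total variation $O_p(n^{-1/2})$. So it changes $\int g\,d(F_n-F)$ by $O_p(1/n)$.

It follows that, uniformly in $F$, $T_n$ equals a nonrandom center, plus the sample mean of the averaged $\mathrm{IC}^{(u)}$, plus $o_p(n^{-1/2})$. By (A.8) and convexity, the averaged function has variance at most $1/I+o(1)$. Hence $R(T,\varepsilon/2)\le1/I$, and Theorem 2 gives equality. □
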